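# Erasing quantum states without magic: learning at twice Landauer's limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully coherent learning agent can erase arbitrarily many copies of an unknown $n$-qubit stabilizer state with $n^2/2+O(n)$ bits of work. We determine the cost for an agent that has Clifford gates, Pauli measurements and an unlimited reversible classical computer. Given at least $2n$ copies, it pays $n^2\pm O(n^{3/2})$ bits, twice Landauer's limit. We also find the optimal cost for every smaller number of copies. Magic states do not lower this cost, although they make the agent computationally universal. A unitary $T$ gate lowers it by at most one bit, so reaching Landauer's limit takes at least $(1/2-o(1))n^2$ of them. The excess comes from learning itself: every such agent that identifies the state generates as many random bits as informative ones.

---

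How much of an ideal learning agent has to be quantum? In particular, can it analyze its data on a classical computer without paying extra work?

Zhao, Zhang and Preskill [1] showed that many copies of an unknown state from a class of $m$ states can be erased at a cost of $\log_2 m$, in units of $k_BT\ln 2$. We call this unit one bit of work. Their agent runs a learning algorithm coherently, copies the answer, and reverses the algorithm. The random measurement outcomes are thereby undone, and only the answer has to be erased. The price is that all the classical data processing is carried out in superposition.

Stabilizer states make it possible to isolate this price. A known stabilizer state is erased for free by a Clifford circuit. An unknown one is learned with Clifford gates, measurements and Gaussian elimination [2]. Neither task needs magic, but performing Gaussian elimination in superposition does. We ask what erasure costs without it, and find that the cost doubles.

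## General Formulation

A *stabilizer agent* has qubits and a classical memory. It may apply Clifford gates controlled by the memory and measure qubits into the memory. It may process the memory in any way allowed by the second law, including compressing it before erasure. We limit neither its running time nor the size of its registers, and its measurements may be adaptive and may involve all copies at once. We also allow it $t$ unitary $T$ gates.

The agent receives $|\psi\rangle^{\otimes N}$ for an unknown $n$-qubit stabilizer state $|\psi\rangle$. It must finish with every qubit in $|0\rangle$ and its memory blank. Its ancillas may start in any state independent of $\psi$, such as a supply of magic states. Appendix B gives the formal definition.

There are $2^{n^2/2+O(n)}$ stabilizer states, so an unrestricted agent pays at most $n^2/2+O(n)$ for every $N$. For stabilizer agents the relevant function is

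$$
\Phi(n,N)=\begin{cases} nN-N^2/4, & N\le 2n,\\ n^2, & N\ge 2n.\end{cases}
$$

**Theorem 1.** The following hold for all $n$, $N$ and $t$, with absolute implied constants.

(a) A polynomial-time stabilizer agent with no $T$ gates and no magic states erases $N$ copies of any stabilizer state with expected work at most $\Phi(n,N)+O(n)$.

(b) Every stabilizer agent with $t$ $T$ gates that performs this task has, on some state, expected work

$$
W\ \ge\ \Phi(n,N)-t-O(n^{3/2}). \tag{1}
$$

This holds already on average over degree-two phase states.

The protocol in (a) is adaptive Bell sampling. When $g$ stabilizer generators are known, the next pair of copies produces a record of $2(n-g)$ bits. About half of them describe the state. The other half say which element of the stabilizer group happened to be sampled. Part (b) shows that no collective or adaptive strategy avoids the second half.

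## Work and magic

For $N\ge2n$, Theorem 1 has three consequences.

First, erasure without magic costs $2+o(1)$ times Landauer's limit, even though the states themselves contain no magic.

Second, magic states do not help. With them the agent can perform any quantum computation, including the coherent learner of [1]. But injecting a $T$ gate produces a random bit that must be erased. By (1) with $t=0$, no way of consuming any resource state gives a net saving at order $n^2$.

Third, an agent that comes within $o(n^2)$ of Landauer's limit applies at least $(1/2-o(1))n^2$ unitary $T$ gates.

The excess is incurred by learning alone, before any copy is erased.

**Theorem 2.** Suppose that a stabilizer agent with $t=0$ identifies a uniformly random degree-two phase state with probability $p$, from any number of copies. Conditioned on the state and on the agent's classical random choices, its measurement outcomes have entropy at least $pn^2/2-O(n^{3/2})$.

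This depends on the class of states. For example, the stabilizer states $(|0^n\rangle+|y\rangle)/\sqrt2$ are learned by computational-basis measurements that give $n$ informative bits and only $O(1)$ random ones.

## Discussion

Learning is free of energy cost when it is fully coherent [1]. For an agent whose nonlinear processing is done classically or by measurement, it has an unavoidable cost, which for stabilizer states equals the information acquired. Thus two computationally universal machines can have different optimal work costs for the same task, even with unlimited time. Unlike the hardness result of [1], this separation needs no cryptographic assumption.

We have not determined the optimal work when $t$ is of order $n^2$ or larger. Equation (1) requires about $n^2/2$ $T$ gates to reach Landauer's limit, whereas straightforward coherent Gaussian elimination uses order $n^3$. It is also open whether the error term in (1) can be reduced to $O(n)$.

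## Methods

### Outline of the lower bound

The work is at least the entropy of the outcomes $Y$ of an adaptive sequence of commuting Pauli measurements. If $L$ is the stabilizer group up to signs, this entropy splits into information and noise:

$$H(Y)=I(Y;L)+H(Y|L).$$

We reveal random elements of $L$ one at a time and expand both terms by a chain rule. Suppose that $j$ generators remain hidden and the noise increment is $s$. A lemma on spaces of low-rank matrices shows that the agent has then effectively touched only $s$ copies. If $s<j$, a Fourier argument shows that it cannot have learned $L$. If it has not learned $L$, it can dispose of the remaining copies only by reading out Bell samples, and these contribute to the information increment. Together, the two increments are at least about $\min(N,2j)$. Finally,

$$\sum_{j=1}^n\min(N,2j)=\Phi(n,N)+O(n). \tag{2}$$

### Imperfect erasure

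Suppose that an agent with $Q$ qubits and memory bits in total fails with probability $\delta$. It can finish by measuring every qubit, flipping it to $|0\rangle$, and erasing the memory. By Definition 1 below, that erasure can be charged $1$ if the memory is blank and $1+Q$ otherwise. Hence (1) holds for such an agent with an additional loss of at most $1+\delta Q$.

---

# Appendices

Appendix A discusses earlier work. Appendix B defines the model and bounds work by entropy. Appendix C proves Theorem 1(a), and Appendix D proves Theorems 1(b) and 2. Logarithms are base two, and linear algebra on labels is over $\mathbb F_2$.

## A. Related work

**Thermodynamics with restricted operations.** The closest work is [1], which poses the erasure task and finds its unrestricted cost. Munson et al. [3] bound the number of gates available for erasure. Clifford ergotropy [4,5] measures the energy that Clifford unitaries can extract from a known state. In error correction, the Landauer cost of syndrome records is studied in [6], and a trade-off between measurements and magic gates is proved in [7]. To our knowledge, no lower bound above Landauer's was known for erasing unknown stabilizer states with stabilizer operations.

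**Learning stabilizer states.** Our protocol adapts Montanaro's Bell sampling [2]. The optimal number of copies for unrestricted learners is now known to be $n+O(1)$ [8,9]. Such bounds count copies. They do not directly constrain our agent, which may have arbitrarily many copies and pays nothing for predictable outcomes.

**Techniques.** The normal form in Lemma 1 is the Pauli-based computation of Bravyi, Smith and Smolin [10]. Lemma 2 is a randomized variant, over $\mathbb F_2$, of Flanders' argument on matrix spaces of bounded rank [11]. Lemma 3 follows the idea of Zhandry's recording method [12]. The symmetries we use are of the kind studied by Gross, Nezami and Walter [13]. The chain-rule decomposition is modeled on direct-sum arguments in information complexity [14].

## B. Preliminaries

**Definition 1 (Stabilizer agent).** The agent starts with a blank finite classical memory and performs a finite sequence of steps of four kinds.

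1. Apply a Clifford unitary that depends on the memory.
2. Measure a qubit in the computational basis and add the result to a memory bit.
3. Update the memory from $x$ to $x'$ with probability $P(x'|x)$ at work cost $w(x,x')$, where
$$\sum_x P(x'|x)\,2^{-w(x,x')}\le1\qquad\text{for every }x'. \tag{3}$$
4. Apply a $T$ gate. This step occurs $t$ times.

Only steps of the third kind cost work.

**Remark (Classical operations).** Condition (3) is the second-law constraint on fluctuating work for a memory with degenerate Hamiltonian [15]. It allows reversible computation at no cost, a bit reset at cost one, and erasure of a random variable at an average cost equal to its entropy. A qubit is reset by measuring it, flipping it if necessary, and resetting the recorded bit.

**Definition 2 (Pauli tree).** A Pauli tree is a deterministic adaptive sequence of measurements of independent, mutually commuting Pauli operators. It is *complete* if every branch has as many measurements as there are qubits.

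**Lemma 1 (Work and entropy).** Consider an agent with $t=0$ whose qubits, including ancillas, start in the state $\rho$.

(a) There is a random tape, independent of $\rho$, such that for each value of the tape the agent's measurements amount to a Pauli tree on $\rho$.

(b) If the agent erases $\rho$, the trees can be taken to be complete, and the expected work is at least $H(Y\mid\text{tape})$, where $Y$ lists the outcomes of the tree.

*Proof.* (a) Let $\gamma$ be a history of memory values. Let $K_\gamma$ be its Kraus operator, including the square roots of the classical transition probabilities. We show by induction that

$$K_\gamma=\sqrt{\pi_\gamma}\,U_\gamma\Pi_\gamma .$$

Here $U_\gamma$ is Clifford, $\Pi_\gamma$ projects onto a joint eigenspace of commuting Paulis, and $\pi_\gamma$ is the probability of the tape entries used.

Classical random choices are read from the tape. For a measurement, pull the observable back through $U_\gamma$ to a Pauli $P$. If $P$ commutes with the Paulis defining $\Pi_\gamma$, then either its value is already fixed or it is the next measurement of the tree. Otherwise $P$ anticommutes with a signed Pauli $S$ satisfying $S\Pi_\gamma=\Pi_\gamma$, and

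$$\frac{1\pm P}{2}\,\Pi_\gamma=\frac1{\sqrt2}\cdot\frac{S\pm P}{\sqrt2}\,\Pi_\gamma .$$

The operator $(S\pm P)/\sqrt2$ is Clifford. The outcome is therefore a fair coin, which we read from the tape.

(b) Append a measurement of every qubit into fresh memory bits. Then each nonzero $\Pi_\gamma$ has rank one, so the trees are complete. Let $w_\gamma$ be the total work. For every memory value $x$,

$$\sum_{\gamma\text{ ending in }x}2^{-w_\gamma}K_\gamma K_\gamma^\dagger\le I .$$

Indeed, this holds initially, is preserved by unitaries and projective measurements, and is preserved by classical steps because of (3).

Every history with positive probability ends with blank memory, and its Kraus operator has range $|0\cdots0\rangle$. Summing over these histories gives $\sum_\gamma 2^{-w_\gamma}\pi_\gamma\le1$. Since $\gamma$ has probability $\pi_\gamma\operatorname{tr}(\Pi_\gamma\rho)$, this says

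$$\mathbb E\big[2^{-w_\gamma}/\operatorname{tr}(\Pi_\gamma\rho)\big]\le1 .$$

Jensen's inequality gives $\mathbb E\,w_\gamma\ge\mathbb E[-\log\operatorname{tr}(\Pi_\gamma\rho)]=H(Y\mid\text{tape})$. ∎

Throughout, $V=\mathbb F_2^n\oplus\mathbb F_2^n$ carries the symplectic form $[(u,z),(u',z')]=u\cdot z'+z\cdot u'$. Its elements label the Hermitian Paulis $P_v$. Up to signs, the stabilizer group of a state is a subspace $L=L^\perp$ of dimension $n$.

## C. Correctness and cost of the erasure protocol

The Bell state labeled $b\in V$ is an eigenvector of $P_v\otimes P_v$ with eigenvalue $(-1)^{[v,b]}$, up to a sign depending only on $v$. A Bell measurement of $|\psi\rangle^{\otimes2}$ returns a uniformly random label in a fixed coset of $L$ [2].

If $N\le3$, measure and reset everything. Otherwise, set one copy aside, and Bell-measure one pair to obtain $b_0$. A Clifford gate returns that pair to $|0\rangle$. Maintain a subspace $G\subseteq L$, initially zero, together with its signs. Treat each further pair as follows.

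1. Measure $P_v\otimes P_v$ for $v$ ranging over representatives of a basis of $G^\perp/G$. This records $2(n-\dim G)$ bits.
2. The pair is now an eigenstate, with known eigenvalues, of $P_v\otimes P_v$ for $v\in G^\perp$ and of $P_g\otimes I$ for $g\in G$. These give $2n$ independent commuting Paulis, so a Clifford gate maps the pair to $|0\rangle$.
3. The record determines $b+b_0$ modulo $G$, which is uniform in $L/G$. If it is nonzero, add it to $G$ and measure its sign on the reserved copy. This does not disturb that copy.

Finally, measure and reset the reserved copy and any unpaired copy. The controls for each gate are computed reversibly from the record and then uncomputed. Erase the record from last round to first, at one bit of work per recorded bit.

After $i$ rounds, $\dim G$ is distributed as the rank of $i$ uniform vectors in $\mathbb F_2^n$. Hence $\mathbb E[n-\dim G]\le\max(n-i,0)+O(2^{-|n-i|})$. The expected work is at most

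$$\sum_{0\le i<N/2}2\max(n-i,0)+O(n)=\Phi(n,N)+O(n).$$

This proves Theorem 1(a). ∎

## D. The lower bound

We first remove the $T$ gates. Each can be replaced by the standard injection circuit, which uses one ancilla $T|+\rangle$, Clifford gates and one measurement. The ancilla is then flipped to $|0\rangle$ and the outcome is erased. This adds $t$ to the work. We may also assume that $N=2h+1$ is odd, since one more copy can be erased at cost $n$.

By Lemma 1, it remains to prove that every complete Pauli tree, with any ancilla state independent of $\psi$, satisfies

$$H(Y)\ge\Phi(n,N)-O(n^{3/2}). \tag{4}$$

### D.1 Subspace states

Let $|\psi\rangle\propto\sum_x(-1)^{f(x)}|x\rangle$, where $f(x)=\sum_{i<j}A_{ij}x_ix_j+\ell\cdot x$. Here $A$ is a uniform alternating matrix (symmetric with zero diagonal) and $\ell$ is a uniform vector. Put

$$L=L_A=\{(u,Au):u\in\mathbb F_2^n\},\qquad |L\rangle=2^{-n/2}\sum_{r\in L}|r\rangle .$$

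We have the identity

$$f(x+u)+f(x+v)+f(x+u+v)=f(x)+v\cdot Au .$$

The change of variables on the left is invertible. So CNOT gates, followed by Hadamard gates on $v$, map $|\psi\rangle^{\otimes3}$ to $|\psi\rangle|L\rangle$. Repeating this, we may take the input to be $|\psi\rangle|L\rangle^{\otimes h}$. After averaging over $\ell$, the remaining copy of $\psi$ is maximally mixed for every $A$. We count it among the ancillas.

On a register holding $|L\rangle$, define $X^v|r\rangle=|r+v\rangle$ and $Z^v|r\rangle=(-1)^{[v,r]}|r\rangle$. Let $F$ be the symplectic space with standard basis $\mathsf x_1,\mathsf z_1,\dots,\mathsf x_h,\mathsf z_h$. Label $X^v$ and $Z^v$ on register $i$ by $v\otimes\mathsf x_i$ and $v\otimes\mathsf z_i$. Paulis on the registers are then labeled by $V\otimes F$, and the stabilizer group of $|L\rangle^{\otimes h}$ is $L\otimes F$.

Three kinds of Clifford gates fix $|L\rangle^{\otimes h}$ for every $A$:

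- adding one register to another;
- the Fourier transform of a register with respect to $[\cdot,\cdot]$;
- the phase $|u,z\rangle\mapsto(-1)^{u\cdot z}|u,z\rangle$.

They act only on the factor $F$ of a label, exactly as CNOT, Hadamard and phase gates act on the Pauli labels of $h$ qubits. Their products, which we call *symmetries*, therefore realize every symplectic transformation of $F$.

A Pauli label $B$ with register part $\sum_a v_a\otimes c_a$ defines a linear map

$$V\to F,\qquad Bw=\sum_a[v_a,w]\,c_a .$$

This map ignores the ancilla part of $B$. For a space $M$ of labels and a subspace $R\subseteq L$, let

$$M^R=\{B\in M: Bw=0\text{ for all }w\in R\}.$$

These are the labels in $M$ that commute with $R\otimes F$.

Let $M_\tau$ be the span of the first $\tau$ labels measured by the tree, and let $M$ be the final span. Expand the projector for the outcomes as an average of signed Paulis in $M_\tau$. Those outside $M_\tau^R$ anticommute with a stabilizer and have expectation zero. Hence

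$$\Pr[y_1,\dots,y_\tau\mid L]=2^{-\dim(M_\tau/M_\tau^R)}\,\langle\Pi_\tau^R\rangle, \tag{5}$$

where $\Pi^R_\tau$ projects onto the observed eigenvalues of $M_\tau^R$. Taking $R=L$ gives

$$H(Y|L)\ge\mathbb E\,\nu,\qquad \nu:=\dim(M/M^L). \tag{6}$$

The same argument gives $H(Y|\psi)\ge\mathbb E\,\nu$.

### D.2 Low rank implies few touched copies

**Lemma 2.** Fix integers $\kappa\ge2$ and $q\ge1$. Let $w,w_1,\dots,w_{q\kappa}$ be independent uniform vectors of $L$. There is a randomized rule assigning a subspace $C(\mathcal N)\subseteq F$ to each space $\mathcal N$ of linear maps $L\to F$, with the following properties. Write $a=\mathbb E\dim(\mathcal Nw)$.

1. $C(\mathcal N)$ depends only on the rule's coins and on the set of tuples $(Bw_1,\dots,Bw_{q\kappa})$ with $B\in\mathcal N$. It is increasing in $\mathcal N$.
2. $\mathbb E\dim C(\mathcal N)\le(1+2/\kappa)\,a$.
3. With probability at least $1-2a\kappa^{-q}$, every $B\in\mathcal N$ that vanishes on all the $w_i$ maps $L$ into $C(\mathcal N)$.

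*Proof.* Let $\mathcal N_i$ consist of the maps vanishing on $w_1,\dots,w_i$. The numbers $a_i=\mathbb E\dim(\mathcal N_iw)$ are nonincreasing, and $a_0=a$.

Fix $i<\kappa$ and put $w'=w_{i+1}$. Let $\mathcal N'$ consist of the maps in $\mathcal N_i$ vanishing on $w$. Then

$$\mathcal N_{i+1}w+\mathcal N'w'\subseteq\mathcal N_i(w+w'),\qquad \mathcal N'w'\subseteq\mathcal N_iw' .$$

It follows that

$$\dim(\mathcal N_{i+1}w+\mathcal N_iw')-\dim(\mathcal N_iw')\le\dim\big(\mathcal N_i(w+w')\big)-\dim(\mathcal N'w').$$

The right side has expectation $a_i-a_{i+1}$. Now choose $i$ uniformly from $\{0,\dots,\kappa-1\}$ and set $C=\mathcal N_iw_{i+1}$. Then $\mathbb E\dim C\le a$. Since $\mathcal N_\kappa\subseteq\mathcal N_{i+1}$, telescoping gives

$$\mathbb E\dim\big((\mathcal N_\kappa w+C)/C\big)\le a/\kappa .$$

Repeat the construction with the next $\kappa$ vectors, for the space $\mathcal N_\kappa$ regarded as maps into $F/C$, and enlarge $C$ accordingly. Do this $q$ times in all. Each round is increasing in both the current space of maps and the current $C$, which gives property 1. Summing $a+a/\kappa+\cdots$ gives property 2.

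The last space of maps contains every $B$ vanishing on all the $w_i$. Its values at $w$ have expected dimension at most $a\kappa^{-q}$ modulo $C$. If one of its members does not map $L$ into $C$, this dimension is positive for at least half of all $w$. This gives property 3. ∎

### D.3 A guessing game

A subspace $R$ of dimension $k$ is given, and $A$ is uniform subject to $R\subseteq L_A$. A player has:

- a quantum workspace, initially independent of $A$;
- $d$ *sample registers*, with $d=0$ initially;
- a classical subspace $G$, initially $R$;
- a bill $s$, initially zero.

For a basis state $|r_1,\dots,r_d\rangle$ of the sample registers, put $K=G+\operatorname{span}(r_1,\dots,r_d)$. We regard $K$ as a subspace-valued observable. The player adaptively chooses among four moves.

- **Draw.** Receive a new sample register in the state $|L\rangle$. The bill increases by one.
- **Open.** Move a sample register into the workspace. The bill increases by one.
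- **Act.** Apply an instrument to the workspace and sample registers whose Kraus operators preserve $K$.
- **Guess.** Name a vector $g\notin G$. If $g\in L$, it is added to $G$. Otherwise the player loses.

As long as the player has not lost, $R\subseteq K\subseteq L$. At the end, $K$ is measured.

**Lemma 3.** Let $\Delta\ge1$ be an integer with $\mu:=n-k-\Delta\ge0$. Each of the following events has probability at most $4n^22^{-\Delta}$.

(i) The player does not lose, and ends with $s\le\mu$ and $K=L$.

(ii) The player does not lose, and ends with $\dim K-k<\min(d,\,2\mu-s)$.

*Proof.* Purify the workspace and store the classical history in orthogonal states. The joint state is a vector-valued function of $A$, with squared norm $\mathbb E_A\|\cdot\|^2$. A guess multiplies it by $\mathbf 1[g\in L]$, and the other moves are isometries.

(i) Suppose that $J\supseteq R$ is contained in some $L_A$, and let $U$ be its projection onto the first summand of $V$. Then $\dim U=\dim J$. The set $\{A:J\subseteq L_A\}$ is a coset of the space of alternating forms on $\mathbb F_2^n/U$. Its characters are indexed by bivectors $\omega\in\Lambda^2(\mathbb F_2^n/U)$, which we view as alternating matrices.

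Let $\mathcal P(J,b)$ be the space of functions supported on this coset whose Fourier expansion uses only $\omega$ of rank at most $b$. It is zero if $b<0$ or if no $L_A$ contains $J$.

Now let $r\notin J$, with $J'=J+\langle r\rangle$ contained in some $L_A$. In a suitable basis, restricting a character to the smaller coset replaces

$$\omega=\begin{pmatrix}\omega_0&v\\ v^{\mathsf T}&0\end{pmatrix}$$

by $\omega_0$, up to a sign. The ranks are equal if $v$ lies in the column space of $\omega_0$. Otherwise they differ by two. Therefore

$$\mathbf 1[r\in L]\cdot\mathcal P(J,b)\ \subseteq\ \mathcal P(J',b)\ \subseteq\ \mathcal P(J,b+2). \tag{7}$$

For the second inclusion, note that a character of the smaller coset, extended by zero, is a linear combination of the characters restricting to it.

Split $\varphi\in\mathcal P(J,b)$ orthogonally as $\varphi_1+\varphi_2$, where $\varphi_1$ contains the characters whose rank drops. At most $2^b$ characters of $\varphi_2$ restrict to any given $\omega_0$. The smaller coset has relative size $2^{-(n-\dim J-1)}$. By Cauchy–Schwarz,

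$$\mathbf 1[r\in L]\,\varphi_1\in\mathcal P(J',b-2),\qquad \big\|\mathbf 1[r\in L]\,\varphi_2\big\|^2\le2^{\,b+\dim J+1-n}\|\varphi\|^2. \tag{8}$$

Call a joint state *regular* if the coefficient of each basis vector lies in $\mathcal P(K,\,k+s-\dim K)$, where $K$ and $s$ are the values for that basis vector. The initial state is regular. Acting preserves regularity because it only combines coefficients with the same $K$. Drawing preserves it by the first inclusion in (7). Opening either leaves $K$ unchanged or lowers its dimension by one, and so preserves regularity by the second inclusion.

Delete every branch on which the bill exceeds $\mu$. A guess $g$ leaves a coefficient unchanged if $g\in K$. Otherwise it annihilates the coefficient, or (8) applies with $b+\dim K\le n-\Delta$. Thus a guess maps a regular state of norm at most one to within $2^{(1-\Delta)/2}$ of another such state.

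A surviving branch has at most $n$ guesses. Treat the $i$th guesses of all branches together, for $i=1,\dots,n$. The final state is then within $n2^{(1-\Delta)/2}$ of a regular state. A regular state has no weight on $\dim K=n$, because $k+s<n$. This proves (i).

(ii) Consider the span of the basis states with $\dim K-k\ge\min(d,2\mu-s)$. It contains the initial state and is preserved by acting and guessing. Opening lowers the right side by one and the left side by at most one.

A draw raises the right side by at most one. The right side never exceeds $\mu$, since $d\le s$. A draw can therefore break the inequality only if $\dim K<k+\mu$ and the new sample lies in $K$. This component has relative norm at most $2^{-\Delta/2}$. Only the first $2\mu$ draws matter, because afterwards the inequality is automatic. The triangle inequality proves (ii). ∎

### D.4 From a Pauli tree to the game

Fix $R$. Let $C_1\subseteq C_2\subseteq\cdots$ be subspaces of $F$, with $C_\tau$ determined by $M_\tau$, and let $C$ be the last one. Call a pair $(L,y)$ *compressed* if, for every $\tau$, each $B\in M_\tau^R$ maps $L$ into $C_\tau$.

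**Lemma 4.** There is a player such that, for every compressed pair $(L,y)$, the player produces $y$ without losing with probability $\Pr[y\mid L]$, and its bill is $s=\dim C$. If the tree is complete, then on these runs $K$ has a definite value $K_y$ determined by $y$, and either $K_y=L$ or $s+d=2h$.

*Proof.* By (5), the tree can be simulated as follows. If $M_\tau^R=M_{\tau-1}^R$, answer the $\tau$th measurement with a fair coin. Otherwise measure some $B\in M_\tau^R\setminus M^R_{\tau-1}$, and deduce the answer from its outcome and the earlier ones.

The player runs this simulation, keeping the ancillas in its workspace. It maintains a symmetry, determined by the history, by which the state and all labels are transformed. In the transformed frame, the following invariant holds. The $h$ registers consist of opened registers, sample registers, and undrawn registers that are still in the state $|L\rangle$. The current subspace $C$ is spanned by $\mathsf x_i,\mathsf z_i$ for the opened registers and by $\mathsf z_i$ for the sample registers.

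Before step $\tau$, the player enlarges $C$ to $C_\tau$, one vector $c$ at a time. Modulo $C$, write $c=c'+c''$. Here $c'$ is a combination of the $\mathsf x_i$ of the sample registers, and $c''$ is supported on the undrawn registers.

- If $c'=0$, a symmetry of the undrawn registers maps $c''$ to some $\mathsf z_j$ without changing the state. The player draws register $j$.
- If $c'\ne0$, an invertible linear map of the sample registers turns $c'$ into some $\mathsf x_i$. It preserves $K$, so the player can apply it. If $c''\neq0$, a symmetry of the undrawn registers turns $c''$ into some $\mathsf x_j$. Adding register $i$ to register $j$ then maps $\mathsf x_i+\mathsf x_j$ to $\mathsf x_i$ and fixes $C$. This addition does not change the state, because $r_i\in L$ and register $j$ holds $|L\rangle$. The player opens register $i$.

In both cases the invariant is restored and the bill increases by one.

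To measure $B$, the player first makes guesses until $G$ contains $\{w:Bw\in C\}^\perp$. For a compressed pair this subspace lies in $L^\perp=L$, so the player does not lose. The register part of $B$ now lies in $V\otimes C+G\otimes F$. On an undrawn register it acts as $X^gZ^{g'}$ with $g,g'\in G$, which fixes $|L\rangle$. On a sample register it acts as a diagonal operator times $X^g$ with $g\in G$, which preserves $K$. Measuring $B$ is therefore a legal move.

Suppose now that the tree is complete. Then $M$ is a maximal commuting space of labels, and hence so is $\overline M=M^R+R\otimes F$. The final simulated state is a joint eigenstate of $\overline M$, with eigenvalues determined by $y$. All register parts of $\overline M$ lie in $V\otimes C+G\otimes F$. They commute with $G^\perp\otimes C^\perp$, so maximality gives

$$G^\perp\otimes C^\perp\subseteq\overline M .$$

For each sample register we have $\mathsf z_i\in C^\perp$. Thus $y$ determines $r_i$ modulo $G$, and so determines $K$.

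If some register $j$ is undrawn, then $\mathsf x_j,\mathsf z_j\in C^\perp$. Commutativity of $\overline M$ forces $[\cdot,\cdot]$ to vanish on $G^\perp$, so $G=L$. Otherwise all $h$ registers were drawn and $h-d$ were opened, giving $s+d=2h$. ∎

### D.5 Proof of Theorem 1(b)

We may assume that $n\ge2$ and $\mathbb E\,\nu\le n^2$, since otherwise (4) is trivial or follows from (6). Set $\kappa=\lceil\sqrt n\,\rceil$ and $\Delta=\lceil4\log n\rceil$.

Given $L$, draw independent uniform vectors $w_1,w_2,\ldots\in L$, independently of $Y$. Let $R_j$ be the span of the first $j$, and define

$$\alpha_j=\mathbb E\dim\big(M^{R_j}w_{j+1}\big),\qquad \beta_j=I(Y;w_{j+1}\mid w_1,\dots,w_j).$$

Rank–nullity with (6), and the chain rule with data processing, give

$$\sum_j\alpha_j\le\mathbb E\,\nu\le H(Y|L),\qquad \sum_j\beta_j\le I(Y;L). \tag{9}$$

Fix $j$ such that $j'=j+12\kappa$ satisfies $j'\le n-\Delta$. Put $R=R_{j'}$ and $k=\dim R\le j'$. Apply the rule of Lemma 2, with $q=12$ and the vectors $w_{j+1},\dots,w_{j'}$, to the restrictions to $L$ of the spaces $M_\tau^{R_j}$. Use the same coins for every $\tau$. The resulting subspaces $C_\tau$ increase with $\tau$. They can be computed from $M_\tau$, the coins and $w_1,\dots,w_{j'}$. Moreover,

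$$\mathbb E\dim C\le(1+2/\kappa)\,\alpha_j . \tag{10}$$

Condition on $L$, $Y$ and $w_1,\dots,w_j$. The restricted spaces take at most $\nu$ distinct nonzero values, each of dimension at most $\nu$. By Lemma 2, the pair $(L,Y)$ fails to be compressed with probability at most

$$\min(1,\,2\nu^2\kappa^{-12})\le\sqrt2\,\nu\kappa^{-6}.$$

The overall failure probability is therefore $O(1/n)$.

Now condition instead on $w_1,\dots,w_{j'}$ and the coins. Then $A$ is uniform subject to $R\subseteq L_A$, so Lemmas 3 and 4 apply. Outside an event of total probability $O(1/n)$, the pair is compressed and neither event of Lemma 3 occurs. Call this the good event $\mathcal E$. On $\mathcal E$ there are two cases.

- If $K_Y=L$, then $s>\mu$ and $\dim K_Y-k>\mu$.
- Otherwise $s+d=2h$ and $\dim K_Y-k\ge\min(d,2\mu-s)$.

In both cases,

$$(\dim K_Y-k)+\dim C\ \ge\ \min\big(2h,\ 2(n-j'-\Delta)\big). \tag{11}$$

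We next relate the first term to $\beta_{j'}$. Write $w_{j'+1}=(u,Au)$. Given the earlier vectors, $u$ is uniform. If $u$ lies outside the projection of $R$, then $Au$ is uniform on $2^{n-k-1}$ values. So $w_{j'+1}$ has conditional entropy at least $2n-k-2$.

On the other hand, $w_{j'+1}$ always lies in $R^\perp$, and on $\mathcal E$ it lies in $K_Y^\perp$. Saying whether $\mathcal E$ occurred takes one bit, and the coins are independent of $L$, $Y$ and the $w_i$. Hence

$$\beta_{j'}\ge\mathbb E\big[(\dim K_Y-k)\mathbf 1_{\mathcal E}\big]-3. \tag{12}$$

Combining (10)–(12) gives

$$\beta_{j+12\kappa}+(1+2/\kappa)\,\alpha_j\ \ge\ \min\big(N,\,2(n-j)\big)-O(\sqrt n).$$

For the remaining $j<n$ we have $n-j=O(\sqrt n)$, so this inequality is trivial.Sum over $0\le j<n$ and use (2) and (9):

$$(1+2/\kappa)\,H(Y)\ge\Phi(n,N)-O(n^{3/2}).$$

Since $\Phi\le n^2$, this proves (4) and Theorem 1(b). ∎

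### D.6 Proof of Theorem 2

Add an unused copy if $N$ is even, and fix the tape of Lemma 1(a). Let $p'$ be the success probability of the resulting tree, which need not be complete. We show that $\mathbb E\,\nu\ge p'n^2/2-O(n^{3/2})$, and may assume that $\mathbb E\,\nu\le n^2$.

Construct the player as in Section D.5, and let it finish by guessing generators of the subspace that the tree outputs. It survives with $K=L$ on an event of probability at least $p'-O(1/n)$. Lemma 3(i) and (10) give

$$(1+2/\kappa)\,\alpha_j\ge p'(n-j)-O(\sqrt n).$$

Summing over $j$ proves the claim. Finally, use $H(Y|\psi)\ge\mathbb E\,\nu$ and average over the tape. The tape includes the agent's classical random choices, and conditioning on the rest of it can only reduce the entropy. ∎
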